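\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{defn}{Definition}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}

\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{noitemsep,topsep=2pt}

\begin{document}

\title{Recovering Hidden Bayesian Networks from Unconditional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a Bayesian network with hidden variables can be recovered from its unconditional dependence graph, i.e., from knowing only which pairs of observed variables are marginally independent.
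We answer this for a random directed acyclic graph (DAG) with $n$ nodes and average degree $d\to\infty$, of which about $m$ random nodes are observed.
Once $d$ exceeds $\log(n/m)$, the ancestors of the observed nodes make up a positive fraction of the DAG.
We prove that recovering the network on these ancestors has a sharp threshold at $d=\log m$.
Below the threshold, a polynomial-time algorithm finds almost all of its nodes and directed edges, including the edges between hidden nodes.
Above it, every method makes errors on a constant fraction of the edges.
In particular, for every $\eta\in(0,1)$, marginal tests on $m$ variables can reveal a network of $\Theta(m^{2-\eta})$ hidden variables.
No parametric form, pure children or interventions are needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Marginal independence is the simplest constraint available for causal discovery.
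When all variables are observed, the DAGs that explain a given pattern of marginal independences are well understood \citep{pearl1994,textor2015}.
\citet{markham2022} connect these \emph{unconditionally equivalent} DAGs by local moves, and show that their source nodes correspond to the cliques in a cover of the \emph{unconditional dependence graph}.
The graph has since been used to guide score-based search \citep{bleile2026}, and there is a parallel theory for small conditioning sets \citep{wienobst2020,kocaoglu2023}.
\citet{markham2022} close by pointing to latent confounding as a setting where unconditional equivalence should be especially useful.
There, however, the worst case is discouraging.
Every undirected graph is explained by a single layer of independent hidden causes, one for each clique in an edge clique cover \citep{markham2020}, and minimizing the number of hidden nodes is NP-hard \citep{textor2015}.
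This suggests that marginal independence says nothing about causal relations \emph{among} hidden variables.
Methods that recover such relations typically rely on linearity together with pure children or expansion \citep{silva2006,anandkumar2013,huang2022}, or on interventions \citep{jiang2023}.

We show that the typical case is very different.
Consider a random DAG with $n$ nodes and average degree $d$, and observe about $m$ of its nodes at random.
If $\log(n/m)<d<\log m$, with a constant relative margin on each side, then the dependence graph of the observed nodes determines almost the whole network of their ancestors (Theorem~\ref{thm:recovery}).
This network has $\Theta(n)$ nodes, and $m$ may be as small as $n^{1/2+\eta}$.
The bound $\log m$ cannot be improved by any method (Theorem~\ref{thm:converse}).
The reason for the positive result is that every node, and not only every source, leaves a clique in the dependence graph.
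These cliques can be recognized because each is an intersection of neighborhoods in many different ways.

The closest earlier result that we know is that of \citet{arora2014}, who learn random layered threshold networks from their visible layer.
They recover one layer of edges from a graph of pairwise correlations, and then use the form of the mechanisms to decode the values of the next layer.
Our networks have no layers, their mechanisms are unspecified, and we use only one bit for each observed pair.
Our main lemma adapts the counting argument of \citet{nechiporuk1969} for rectifier networks; see also \citet{jukna2013}.
The random model is that of \citet{barak1984}.
Its reachability relation has a phase transition at $d=\log n$ \citep{pittel2001}, and it has been used to study causal discovery without hidden variables \citep{katz2019,feigenbaum2023}.

\section{Results}
\label{sec:results}

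Throughout, $\D$ is the random DAG on $V=\{1,\ldots,n\}$ that contains each edge $u\to v$ with $u<v$ independently with probability $p=d/n$.
The set $O$ of \emph{observed} nodes contains each node with probability $\rho=m/n$, independently of the other nodes and of $\D$.
All other nodes are \emph{hidden}.
The sets $\an(v)$ and $\de(v)$ of ancestors and descendants include $v$ itself.
We write $v\sim w$, and call $v$ and $w$ \emph{dependent}, if $\an(v)\cap\an(w)\neq\emptyset$.
For distinct nodes this is $d$-connection given $\emptyset$ \citep[Theorem~1]{markham2022}.

The data is the \emph{unconditional dependence graph} $\U$ on $O$, in which distinct dependent nodes are adjacent.
It is the output of correct marginal independence tests for any distribution that is Markov to $\D$ and has no additional pairwise marginal independences on $O$.
Our algorithm does not use the numbering of the nodes.
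Nodes outside $\an(O)$ have no effect on the observed variables, so the target is the subgraph $\A$ of $\D$ induced on $\an(O)$.
For two directed graphs, $\dist$ denotes the least number of edge insertions and deletions that makes them isomorphic, ignoring isolated nodes.

Logarithms are natural, and we set $L=\log n$, $\lambda=\log(n/m)$ and $n^*=(1-\lambda/d)n$.
We fix $\eps\in(0,1)$ and assume, as $n\to\infty$, that
\begin{equation}
\label{eq:standing}
d\to\infty \qquad\text{and}\qquad (1+\eps)\lambda\le d\le\sqrt m .
\end{equation}
Thus $n^*\ge\eps n/2$.
We write \emph{w.h.p.}\ for ``with probability tending to one''.
Two elementary facts are used repeatedly.
First, for $u<v$ the expected number of directed paths from $u$ to $v$ is
\begin{equation}
\label{eq:paths}
p(1+p)^{v-u-1}\le pe^{p(v-u)}\le pe^d .
\end{equation}
Second, the event $\an(v)=A$ depends only on the potential edges with head in $A$, and the event $\de(v)=C$ depends only on those with tail in $C$.

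\subsection{Ancestors and Descendants in Random DAGs}
\label{sec:growth}

To find the descendants of a set of $s$ nodes, we may inspect later nodes in increasing order.
The number $Z_t$ found after $t$ inspections is a Markov chain with $Z_0=s$, which increases by one with probability $1-(1-p)^{Z_t}$ and otherwise stays fixed.
Inspecting earlier nodes in decreasing order gives the same chain for ancestors.
This is a discrete Yule process, and the following estimates are of a standard kind.

\begin{lem}
\label{lem:growth}
The chain $Z_t$ satisfies:
\begin{enumerate}
\item if $s=1$, then $\EE Z_t^k\le k!\,e^{kpt}$ for every integer $k\ge1$;
\item if $0<M\le 1/p$, then $\PP(Z_t<M)\le (e^{2-pt}M/s)^s$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f(z)=z(z+1)\cdots(z+k-1)$, so that $f(z+1)-f(z)=kf(z)/z$.
The chain leaves $z$ with probability at most $pz$.
Hence $\EE f(Z_{t+1})\le(1+kp)\,\EE f(Z_t)$, which gives~(1).

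For (2), assume $M>s$ and let $q=\lceil M\rceil-1$.
The time spent at $z$ is geometric, and is stochastically at most $1+E_z/(pz)$, where the $E_z$ are independent standard exponentials.
Since $q\le 1/p$, we get $\PP(Z_t<M)\le\PP(\sum_{z=s}^{q}E_z/z>pt-1)$.
By the memoryless property, this sum is distributed as the $s$-th largest of $q$ independent standard exponentials.
The probability is therefore at most $\binom qs e^{-s(pt-1)}\le(e^{2-pt}M/s)^s$.
\end{proof}

The next lemma shows that the target $\A$ has $\Theta(n)$ nodes and $\Theta(nd)$ edges.

\begin{lem}
\label{lem:target}
The following hold.
\begin{enumerate}
\item If $pt-\lambda\to\infty$, then, uniformly in $v\le n-t$, the node $v$ has an observed descendant in $[v,v+t]$ with probability $1-o(1)$.
\item W.h.p., the nodes of degree greater than $2d$ in $\D$ have total degree $o(n)$.
\item W.h.p., $\an(O)$ differs from $[1,n^*]$ in $o(n)$ nodes, and $\A$ has $p(n^*)^2/2+o(nd)$ edges.
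\end{enumerate}
\end{lem}

\begin{proof}
For (1), let $M=\min\{e^{(pt+\lambda)/2},1/p\}$.
By Lemma~\ref{lem:growth}~(2), $v$ has at least $M$ descendants in $[v,v+t]$ with probability $1-o(1)$.
Moreover $\rho M=\min\{e^{(pt-\lambda)/2},m/d\}\to\infty$, so w.h.p.\ one of them is observed.
For (2), Chernoff's bound shows that the expected total degree of these nodes is $nde^{-\Omega(d)}=o(n)$.

For (3), fix $\delta>0$.
By (1), a node $v\le n^*-\delta n$ lies in $\an(O)$ with probability $1-o(1)$.
By Lemma~\ref{lem:growth}~(1), a node $v\ge n^*+\delta n$ does so with probability at most $\rho e^{p(n-v)}\le e^{-\delta d}$.
Markov's inequality gives the claim about nodes.
By (2), any $o(n)$ nodes meet $o(nd)$ edges, which gives the claim about edges.
\end{proof}

The same upper bound shows that $\an(O)$ has only $o(n)$ nodes when $d\le\lambda$.
This is the reason for the lower bound on $d$ in~\eqref{eq:standing}.

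\subsection{Recovery Below the Threshold}
\label{sec:recovery}

In this subsection we also assume that $d\le(1-\eps)\log m$.
Together with~\eqref{eq:standing}, this gives
\begin{equation}
\label{eq:margin}
m\ge\sqrt n,\qquad d\le L,\qquad e^{d+\lambda}\le nm^{-\eps}\le n^{1-\eps/2}.
\end{equation}
We fix the constants $\theta=\eps/10$, $r=\lceil3/\theta\rceil$ and $K=r^5$.
For $S\subseteq O$, let
\[
N(S)=\{j\in O: j\sim i\text{ for all }i\in S\}
\]
be the common closed neighborhood of $S$ in $\U$, and write $N(i)$ for $N(\{i\})$.

\begin{defn}
\label{def:rigid}
A node $i\in O$ is a \emph{probe} if $|N(i)|\le|O|^{1-\eps/2}$.
For $S\subseteq O$, let $X(S)$ be the set of probes in $N(S)$.
A set $Y\subseteq O$ is \emph{rigid} if there are sets $I\subseteq X(Y)$ and $J\subseteq Y$, each of size $K$, such that
\begin{enumerate}
\item $I$ is an independent set of $\U$,
\item $N(I')=Y$ for every $r$-element subset $I'\subseteq I$, and
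\item $X(J')=X(Y)$ for every $r$-element subset $J'\subseteq J$.
\end{enumerate}
We call $(I,J)$ a \emph{certificate} for $Y$.
\end{defn}

Rigidity depends only on $\U$.
Algorithm~\ref{alg:recover} creates one node for each rigid set and orders these nodes by inclusion.
A certificate determines its rigid set, so trying all pairs $(I,J)$ gives a running time polynomial in $|O|$ for fixed $\eps$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{the undirected graph $\U$ on $O$, and the parameters $\eps$ and $d$}
\Output{a DAG $\widehat\A$ whose nodes are subsets of $O$}
\BlankLine
$\mathcal Y$ := the collection of all rigid sets\\
$\mathcal H$ := the DAG on $\mathcal Y$ with $Y\to Y'$ whenever $Y'\subsetneq Y$ and no rigid set lies strictly between them\\
$\widehat\A$ := any edge-maximal spanning subgraph of $\mathcal H$ with all degrees at most $\Delta=\lceil4d\rceil$\\
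\Return{$\widehat\A$}
\caption{\texttt{recover\_network}($\U,\eps,d$)}
\label{alg:recover}
\end{algorithm}

To compare the output with $\D$, we associate two sets of observed nodes to every $g\in V$:
\[
Y_g=\de(g)\cap O,\qquad X_g=\{i : i\text{ is a probe and }i\sim g\}.
\]
If $h\in\de(g)$, then $Y_h\subseteq Y_g$ and $X_g\subseteq X_h$.
In particular, every node of $X_g$ is dependent on every node of $Y_g$.
We will show that every rigid set is determined by a node of $\A$, and that $Y_g$ is rigid for almost every node $g$ of $\A$.
We begin with some bounds that hold for all nodes at once.

\begin{lem}
\label{lem:uniform}
W.h.p., the following hold.
\begin{enumerate}
\item For all $v$ and $t$, the node $v$ has at most $L^2e^{pt}$ ancestors in $[v-t,v]$, at most $L^2e^{pt}$ descendants in $[v,v+t]$, and at most $L^3\max\{1,\rho e^{pt}\}$ observed descendants in $[v,v+t]$.
\item Every directed path has at most $4L$ edges.
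\item Every probe has at most $M_0:=n^{1-\theta}e^{-d}$ ancestors.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:growth}~(1) with $k=\lceil L\rceil$, each of the first two bounds in (1) fails with probability at most $(k/L^2)^k=n^{-\omega(1)}$.
Given the second, the third fails with probability at most $(e/L)^{L^3}$ by a binomial tail bound.
A union bound proves (1).
The expected number of directed paths with $\ell=\lceil4L\rceil$ edges is at most $n(ed/\ell)^\ell\le n(e/4)^{4L}=o(1)$, which proves (2).

For (3), note that $n^{\eps-\theta}\le M_0\le1/p$.
Fix $i\in V$ and let $B=[1,\lfloor1/p\rfloor]$.
The edges with tail outside $B$ determine $\an(i)\setminus B$.
If this set has at least $M_0/2$ nodes, then each node of $B$ independently has a child in it with probability at least $pM_0/4$.
Hence, except with probability $n^{-\omega(1)}$, the inequality $|\an(i)|>M_0$ implies $|\an(i)\cap B|\ge M_0/8$.

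Now condition on $\an(i)=A$, where $|A\cap B|\ge M_0/8$.
We claim that, except with probability $n^{-\omega(1)}$, at least $n^{1-2\theta}$ nodes are dependent on $i$.
This is clear if $|A|\ge n^{1-2\theta}$.
Otherwise, start from $A\cap B$ and inspect the $t$ nodes outside $A\cup B$ in increasing order.
Their incoming edges are unconditioned, every node found is dependent on $i$, and $pt\ge d-2$.
By Lemma~\ref{lem:growth}~(2), the claim fails with probability at most $(8e^4n^{-\theta})^{M_0/8}$.

Since $O$ is independent of $\D$, it follows that w.h.p.\ every $i$ with $|\an(i)|>M_0$ is dependent on at least $mn^{-2\theta}/2$ observed nodes.
This exceeds $|O|^{1-\eps/2}$, because $|O|\le2m$ w.h.p.\ and $m^{\eps/2}\ge n^{\eps/4}$, whereas $2\theta=\eps/5$.
\end{proof}

The graph $\D$ contains many undirected cycles, but only few of them can be attached to a given small set of nodes.
To make this precise, let $A$ and $W_0$ be disjoint sets of nodes.
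An \emph{ear sequence} on $(A,W_0)$ is a sequence $\pi_1,\ldots,\pi_t$ of edge-disjoint directed paths, each with at least one edge, such that $\pi_\ell$ starts in $A\cup W_{\ell-1}$, ends in $W_{\ell-1}$, and has no interior node in $A\cup W_{\ell-1}$.
Here $W_\ell$ is $W_{\ell-1}$ together with the interior nodes of $\pi_\ell$.

\begin{lem}
\label{lem:ears}
W.h.p., for every set $I$ of at most $K$ probes and every set $W_0$ of at most $K$ nodes outside $\an(I)$, every ear sequence on $(\an(I),W_0)$ has length at most $(|I|+|W_0|)/\theta$.
Moreover, w.h.p.\ $|\de(g)\cap\an(j)|\le L^2$ for all nodes $g$ and $j$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:uniform}, it suffices to consider paths with at most $4L$ edges and sets $I\subseteq V$ with $|\an(I)|\le KM_0$.
Fix $I$ and $W_0$, and let $t$ be the least integer greater than $(|I|+|W_0|)/\theta$.
Condition on $\an(I)=A$, where $|A|\le KM_0$.
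All edges of an ear sequence have heads outside $A$, so they are unconditioned.
Given $\pi_1,\ldots,\pi_{\ell-1}$ with $\ell\le t$, we have $|W_{\ell-1}|=O(L)$, so there are $O(M_0L)$ choices for the two ends of $\pi_\ell$.
The paths are edge-disjoint, so by~\eqref{eq:paths} the expected number of ear sequences of length $t$ is at most
\[
\bigl(O(M_0L)\,pe^d\bigr)^t=n^{-\theta t+o(1)}.
\]
There are at most $n^{|I|+|W_0|}$ pairs $(I,W_0)$ of the given sizes, so the first claim follows.

For the second claim, let $j$ be a proper descendant of $g$, and take $I=\emptyset$ and $W_0=\{g,j\}$.
Any node of $\de(g)\cap\an(j)$ outside $W_{\ell-1}$ lies on a path from $g$ to $j$, and hence in the interior of a possible next ear.
So at most $2/\theta$ ears exhaust this set, and it has at most $2+8L/\theta\le L^2$ nodes.
\end{proof}

We can now show that the many dependences in a certificate force a bottleneck in $\D$.
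A \emph{hub} of a certificate $(I,J)$ is a node $g$ with $|X_g\cap I|\ge r$ and $|Y_g\cap J|\ge r$.

\begin{lem}
\label{lem:hub}
If $g$ is a hub of a certificate for $Y$, then
\begin{equation}
\label{eq:hub}
Y_g\subseteq Y,\qquad X_g\subseteq X(Y),\qquad Y=N(X_g).
\end{equation}
W.h.p., every certificate $(I,J)$ has a hub $g$ with $|X_g\cap I|\ge r^2$ and $|Y_g\cap J|\ge r^2$.
\end{lem}

\begin{proof}
Choose $r$-element sets $I'\subseteq X_g\cap I$ and $J'\subseteq Y_g\cap J$.
Then $Y_g\subseteq N(I')=Y$ and $X_g\subseteq X(J')=X(Y)$.
The latter gives $Y\subseteq N(X_g)\subseteq N(I')=Y$, which proves~\eqref{eq:hub}.

For the second claim, assume the conclusion of Lemma~\ref{lem:ears}.
Call a node \emph{heavy} if it is dependent on at least $r^2$ nodes of $I$.
Suppose, for a contradiction, that every heavy node has fewer than $r^2$ descendants in $J$.
Descendants of heavy nodes are heavy, and all nodes of $J$ are heavy.
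Since $I$ is an independent set, a node of $\an(i)$ with $i\in I$ is dependent on no other node of $I$.
So no node of $A=\an(I)$ is heavy.
Every directed path from $A$ to $J$ therefore contains exactly one \emph{crossing edge}, that is, an edge from a node that is not heavy to a heavy node.

For each $(i,j)\in I\times J$, choose a shortest directed path from $\an(i)$ to $j$.
Only its first node lies in $A$.
If $x\to y$ is its crossing edge, then $x\sim i$ and $j\in\de(y)$.
Hence each crossing edge is used by fewer than $r^4$ pairs $(i,j)$, and we can select $K^2/r^4=Kr$ of the paths with distinct crossing edges.

Starting from $W_0=J$, process the selected paths in turn.
Cut each path at its nodes in the current set $W_\ell$, discard any piece that is a single edge used before, and append the remaining pieces as ears.
The piece containing the crossing edge is never discarded.
We obtain an ear sequence on $(A,J)$ of length at least $Kr\ge3K/\theta$, contradicting Lemma~\ref{lem:ears}.
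\end{proof}

By~\eqref{eq:hub}, different rigid sets have different hubs, so there are at most $|\an(O)|$ rigid sets.
The next lemma will let us move a hub to a descendant of a prescribed node.

\begin{lem}
\label{lem:cover}
W.h.p., whenever $Y_g\subseteq Y_u$, the set $Y_g$ is the union of at most $r$ sets $Y_z$ with $z\in\de(g)\cap\de(u)$.
\end{lem}

\begin{proof}
Fix $g$ and $u$.
If $u\in\de(g)$, take $z=u$.
Otherwise, condition on $O$, on $\de(g)=C$, and on all edges except those from $V\setminus C$ to $C$.
This determines $Q=\de(u)\setminus C$, because no directed path leaves $C$.
It also determines the sets $C\cap\an(j)$ for $j\in C$.
By Lemmas~\ref{lem:uniform} and~\ref{lem:ears}, we may assume that $|Q|\le L^2e^d$ and that each $C\cap\an(j)$ has at most $L^2$ nodes.

Call a node of $C$ \emph{hit} if it has a parent in $Q$.
Nodes are hit independently, each with probability at most $pL^2e^d$.
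A node $j\in C$ is a descendant of $u$ if and only if $C\cap\an(j)$ contains a hit node.
If $Y_g\subseteq Y_u$, we can therefore cover $Y_g$ greedily: take the least $j\in Y_g$ that is not a descendant of a node chosen earlier, and choose a hit node in $C\cap\an(j)$.
The chosen nodes are distinct and lie in $\de(g)\cap\de(u)$.
If the procedure makes $r$ choices, they form one of at most $L^{2r}$ sequences determined by the conditioning.
This has probability at most $(pL^4e^d)^r\le n^{-\theta r}\le n^{-3}$.
A union bound over $g$ and $u$ completes the proof.
\end{proof}

It remains to find certificates for the true nodes.

\begin{defn}
A node $g\in V$ is \emph{anchored} if $X_g$ contains an independent set $I$ of size $K$ such that every node of $V$ that is dependent on $r$ nodes of $I$ lies in $\de(g)$.
It is \emph{spread} if $Y_g$ contains a set $J$ of size $K$ such that every probe that is dependent on $r$ nodes of $J$ lies in $X_g$.
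\end{defn}

The definitions immediately give
\begin{align}
g\text{ anchored}&\ \Longrightarrow\ N(X_g)=Y_g,\ \text{ and }\ X_g\subseteq X_v\text{ only if }v\in\de(g);\label{eq:anchored}\\
g\text{ spread}&\ \Longrightarrow\ X(Y_g)=X_g.\label{eq:spread}
\end{align}
If $g$ is both anchored and spread, then $(I,J)$ is a certificate for $Y_g$ with hub $g$.
By~\eqref{eq:anchored} and~\eqref{eq:spread}, distinct nodes with both properties have distinct sets $Y_g$.

\begin{lem}
\label{lem:typical}
Fix $\delta\in(0,\theta]$.
Call $g$ \emph{defective} if $g\ge\delta n$ and $g$ is not anchored, or if $g\le n^*-\delta n$ and $g$ is not spread.
W.h.p., there are $o(n/d)$ defective nodes.
\end{lem}

\begin{proof}
We use the following sampling fact twice.
Let $S\subseteq V$ have at least $\delta n/4$ nodes.
Suppose we are given at most $n$ sets $\Phi_z\subseteq S$, and a set $\Psi_y\subseteq S$ for each $y\in S$, all of size at most $n^{1-\theta}$.
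Sample each node of $S$ independently with probability $p$.
Say that the sample \emph{succeeds} if it has at least $K$ nodes, no $\Phi_z$ contains $r$ sampled nodes, and there are no distinct sampled nodes $y,y'$ with $y'\in\Psi_y$.
It fails with probability at most
\[
e^{-\Omega(d)}+n(dn^{-\theta})^r+d^2n^{-\theta}=o(1/d).
\]

Let $t=\lfloor\lambda/p+\delta n/2\rfloor$, so that $n-t\ge n^*-\delta n/2$.
A \emph{marker} of $y$ is an observed descendant of $y$ in $[y,y+t]$.
Let $G$ be the event that Lemma~\ref{lem:uniform}~(1) holds, that $m/2\le|O|\le2m$, and that at most $\delta n/8$ nodes $y\le n-t$ have no marker.
By Lemma~\ref{lem:target}~(1), $G$ holds w.h.p.
On $G$, each observed node is a marker of at most $L^2e^{\lambda+\delta d/2}$ nodes.
By Markov's inequality, it suffices to show for each $g$ that, with probability $1-o(1/d)$, either $G$ fails or $g$ is not defective.

First let $g\ge\delta n$.
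Condition on $O$ and on all edges except those into $g$.
This determines $\de(g)$ and the ancestors of every node outside $\de(g)$.
Let $S$ be the set of nodes $y\le\delta n/2$ that have a marker outside $\de(g)$, and let $\mu(y)$ be the least such marker.
For $z\notin\de(g)$ let $\Phi_z=\{y\in S:\mu(y)\sim z\}$, and let $\Psi_y=\Phi_{\mu(y)}$.
These sets are determined by the conditioning.
We check that they have the required sizes whenever $G$ holds.

Call an observed node $i$ \emph{early} if $pi\le\lambda+\delta d$.
All markers of nodes $y\le\delta n/2$ are early, and on $G$ every node has at most $L^3e^{\delta d}$ early descendants.
An element $y\in\Phi_z$ is found by choosing an ancestor of $z$, then an early descendant of that ancestor, and then a node of which it is a marker.
Hence, by~\eqref{eq:margin},
\[
|\Phi_z|\le L^2e^d\cdot L^3e^{\delta d}\cdot L^2e^{\lambda+\delta d/2}\le L^7n^{1-\eps/2+3\delta/2}\le n^{1-\theta}.
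\]
The same count without its first factor shows that only $o(n)$ nodes $y\le\delta n/2$ have a marker in $\de(g)$.
So $|S|\ge\delta n/4$.

The parents of $g$ in $S$ form a sample as above.
Suppose that it succeeds and that $G$ holds, and let $I$ consist of the nodes $\mu(y)$ for $K$ sampled nodes $y$.
These nodes are distinct and pairwise independent, each is dependent on $g$ through the common ancestor $y$, and no node outside $\de(g)$ is dependent on $r$ of them.
They are probes, because an early node $i$ satisfies
\[
|N(i)|\le L^2e^{\lambda+\delta d}\cdot L^3\rho e^d=L^5e^{(1+\delta)d}\le L^5m^{1-\eps+\delta}\le|O|^{1-\eps/2}.
\]
Thus $g$ is anchored.

Now let $g\le n^*-\delta n$.
Condition on $O$ and on the graph $\D'$ obtained from $\D$ by deleting the edges out of $g$.
Let $S$ be the set of nodes in $(g,n-t]$ that have a marker, and let $\mu(y)$ be the least marker of $y$.
Let $\Psi_y=\{y'\in S:\mu(y')=\mu(y)\}$.
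For each $i\in O$ that is dependent in $\D'$ on at most $|O|^{1-\eps/2}$ observed nodes, let $\Phi_i$ be the set of $y\in S$ such that $\mu(y)$ is dependent on $i$ in $\D'$.
These sets are determined by the conditioning.
On $G$ we have $|S|\ge\delta n/4$, and all $\Phi_i$ and $\Psi_y$ have size at most
\[
2m^{1-\eps/2}\cdot L^2e^{\lambda+\delta d/2}\le2L^2n^{1-\eps/4+\delta/2}\le n^{1-\theta}.
\]
The children of $g$ in $S$ form a sample.
If it succeeds, then the nodes $\mu(y)$ for $K$ sampled nodes $y$ form a set $J\subseteq Y_g$ of size $K$.
Let $i$ be a probe outside $X_g$.
No directed path from an ancestor of $i$ passes through $g$, so $i$ is dependent on the same nodes in $\D$ and $\D'$.
Hence $\Phi_i$ is defined, and $i$ is dependent on fewer than $r$ nodes of $J$.
Thus $g$ is spread.
\end{proof}

The preceding lemmas combine to give the main result.
Recall from Lemma~\ref{lem:target} that $\A$ has $\Theta(n)$ nodes and $\Theta(nd)$ edges.

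\begin{thrm}[Recovery of the Hidden Network]
\label{thm:recovery}
Suppose that $d\to\infty$ and
\[
(1+\eps)\log(n/m)\le d\le(1-\eps)\log m .
\]
Algorithm~\ref{alg:recover} runs in time polynomial in $|O|$, and w.h.p.\ there is an injection $\varphi$ from the nodes of $\widehat\A$ to the nodes of $\A$ with the following properties:
\begin{enumerate}
\item For all but $o(n)$ nodes $g$ of $\A$, the set $Y_g$ is a node of $\widehat\A$ and $\varphi(Y_g)=g$.
\item The image of $\widehat\A$ under $\varphi$ differs from $\A$ in $o(nd)$ directed edges.
\end{enumerate}
In particular, $\dist(\widehat\A,\A)=o(nd)$ w.h.p.
\end{thrm}

\begin{proof}
Assume the conclusions of the preceding lemmas.
For each rigid set $Y$, let $\varphi(Y)$ be a hub of one of its certificates, choosing $\varphi(Y_g)=g$ whenever $g$ is anchored and spread.
By Lemma~\ref{lem:hub}, $\varphi$ is an injection into $\an(O)$.

Fix $\delta\in(0,\theta]$.
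Call a node \emph{regular} if it lies in $[\delta n,n^*-\delta n]$ and neither it nor any of its neighbors in $\D$ is defective.
Call the other nodes of $\A$ \emph{exceptional}.
By Lemmas~\ref{lem:typical} and~\ref{lem:target}~(2), the defective nodes have $o(n)$ neighbors.
Lemma~\ref{lem:target}~(3) then shows that at most $3\delta n$ nodes are exceptional.
Since $\delta$ is arbitrary, this proves (1).
For (2), let $u$ and $v$ be regular.

We first show that if $Y_u\to Y_v$ is an edge of $\mathcal H$, then $u\to v$ is an edge of $\D$.
From $Y_v\subsetneq Y_u$ and~\eqref{eq:spread} we get $X_u\subseteq X_v$, so $v$ is a proper descendant of $u$ by~\eqref{eq:anchored}.
If $u\to v$ is not an edge, let $y$ be the second node on a directed path from $u$ to $v$.
Then $u<y<v$ and $y$ is not defective, so $y$ is anchored and spread.
Hence $Y_y$ is rigid and $Y_v\subsetneq Y_y\subsetneq Y_u$, a contradiction.

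Conversely, suppose that $u\to v$ is an edge of $\D$ and is the only directed path from $u$ to $v$.
We show that $Y_u\to Y_v$ is an edge of $\mathcal H$.
Otherwise there is a rigid set $Y$, with certificate $(I,J)$, such that $Y_v\subsetneq Y\subsetneq Y_u$.
Let $g$ be the hub provided by Lemma~\ref{lem:hub}.
Then $Y_g\subseteq Y\subseteq Y_u$ and $|Y_g\cap J|\ge r^2$.
By Lemma~\ref{lem:cover}, some $z\in\de(g)\cap\de(u)$ has $|Y_z\cap J|\ge r$.
Since $X_g\subseteq X_z$, the node $z$ is also a hub.
We have $z\ne u$, because $N(X_z)=Y\neq Y_u=N(X_u)$.
Let $y$ be the second node on a directed path from $u$ to $z$.
By~\eqref{eq:hub} and~\eqref{eq:spread},
\[
X_y\subseteq X_z\subseteq X(Y)\subseteq X(Y_v)=X_v .
\]
As a child of a regular node, $y$ is anchored, so $v\in\de(y)$ by~\eqref{eq:anchored}.
Uniqueness of the path from $u$ to $v$ forces $y=v$.
But then $X_z=X_v$, and so $Y=N(X_v)=Y_v$, a contradiction.

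We now count errors, identifying each rigid set with its image under $\varphi$.
Call an edge of $\widehat\A$ \emph{false} if it is not in $\A$.
Every false edge has an exceptional endpoint, so there are at most $3\delta n\Delta$ false edges.
An edge of $\A$ that is missing from $\widehat\A$ falls into one of three cases:
(i) it has an endpoint that is exceptional or has degree greater than $2d$ in $\D$;
(ii) there is a second directed path between its endpoints; or
(iii) neither of these holds.
Case (i) accounts for at most $6\delta nd+o(n)$ edges by Lemma~\ref{lem:target}~(2).
The expected number of edges in case (ii) is at most $nd\cdot pe^d=o(n)$.
In case (iii), the edge belongs to $\mathcal H$, so by maximality one of its endpoints has degree $\Delta$ in $\widehat\A$.
That endpoint meets at least $\Delta-2d\ge\Delta/2$ false edges.
There are at most $12\delta n$ such endpoints, so case (iii) accounts for at most $24\delta nd$ edges.
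The total number of errors is $O(\delta nd)$ with an absolute constant, and $\delta$ is arbitrary.
\end{proof}

An observed node $g$ can be located in the output: if $Y_g$ is rigid, then it is the smallest rigid set containing $g$, because every set $N(I)$ is closed under taking observed descendants.
However, most recovered nodes may be hidden.
For $\eta\in(0,1)$, take $n=m^{2-\eta}$ and $d=\frac12\log n$.
Theorem~\ref{thm:recovery} applies with a small enough $\eps$, and it recovers $(\frac{\eta}{2-\eta}+o(1))\,m^{2-\eta}$ hidden nodes from about $m$ observed ones.

The theorem assumes that $\U$ is known.
In the linear Gaussian case, polynomially many samples suffice to find it.

\begin{cor}
\label{cor:gaussian}
In the setting of Theorem~\ref{thm:recovery}, let $\xi_v=\sum_{u\to v}b_{uv}\xi_u+\zeta_v$, where the $\zeta_v$ are independent standard Gaussians.
Suppose that the weights $b_{uv}$ are drawn independently from a fixed bounded density with bounded support.
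There is a constant $C$ such that the conclusion of Theorem~\ref{thm:recovery} can be achieved in polynomial time from $m^C$ independent samples of $(\xi_i)_{i\in O}$.
\end{cor}

\begin{proof}
By~\eqref{eq:paths} and Lemma~\ref{lem:uniform}~(2), w.h.p.\ $\D$ has at most $n^3$ directed paths, each with at most $4L$ edges.
Fix such a $\D$, and let $\sigma_{ij}$ be the covariance of $\xi_i$ and $\xi_j$.
Then $1\le\sigma_{ii}\le n^{O(1)}$, and $\sigma_{ij}=0$ unless $i\sim j$.

The density is bounded, so there is $C_0\ge1$ with $\EE|b_{uv}-x|^{-1/2}\le C_0$ for all real $x$.
Let $i<j$ be dependent, and fix directed paths to $i$ and $j$ from a common ancestor.
Let $y$ be the predecessor of $j$ on its path.
In the identity $\sigma_{ij}=\sum_{u\to j}b_{uj}\sigma_{iu}$, no $\sigma_{iu}$ depends on the weights into $j$.
Hence $\EE|\sigma_{ij}|^{-1/2}\le C_0\,\EE|\sigma_{iy}|^{-1/2}$.
Applying this at most $8L$ times, always to the later of the two nodes, leads to a diagonal entry.
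So $\EE|\sigma_{ij}|^{-1/2}\le C_0^{8L}$.
By Markov's inequality and a union bound, there is a constant $C_1$ such that w.h.p.\ $|\sigma_{ij}|\ge n^{-C_1}$ for all dependent pairs.

By Chebyshev's inequality, $n^{O(1)}$ samples w.h.p.\ estimate all observed covariances to within $n^{-C_1}/3$.
Thresholding at $n^{-C_1}/2$ then gives $\U$.
Finally, $n\le m^2$ by~\eqref{eq:margin}.
\end{proof}

\subsection{Impossibility Above the Threshold}
\label{sec:converse}

We now assume~\eqref{eq:standing} and $d\ge(1+\eps)\log m$.
For a fully observed DAG, \citet{markham2022} show that an edge can be inserted without changing $\U$ when it is implied by transitivity or partially weakly covered.
Hiding nodes creates further such edges.

\begin{defn}
A pair $(u,v)$ with $u<v$ is \emph{invisible} if $\U$ is the same whether or not $u\to v$ is present, when $O$ and all other edges are held fixed.
\end{defn}

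Let $\beta=\eps/40$, and let $\Gamma$ be the set of pairs $(u,v)$ with
\[
u\le\beta n^*\qquad\text{and}\qquad(1-2\beta)n^*\le v\le(1-\beta)n^* .
\]
Then $|\Gamma|\ge(1-o(1))(\beta\eps/2)^2n^2$.

\begin{lem}
\label{lem:invisible}
Uniformly over $(u,v)\in\Gamma$, the pair $(u,v)$ is invisible with probability $1-o(1)$.
\end{lem}

\begin{proof}
Consider the following property of a DAG:
\begin{equation}
\label{eq:saturated}
i\sim j\quad\text{for all }i,j\in O\text{ with }i\sim u\text{ and }j\in\de(v).
\end{equation}
If it holds when $u\to v$ is absent, then $(u,v)$ is invisible.
To see this, insert the edge and take paths from a common ancestor to $i,j\in O$.
If both paths use the new edge, then $v$ was already a common ancestor.
If only the path to $j$ uses it, then~\eqref{eq:saturated} applies.
Deleting $u\to v$ changes $\D$ with probability $p=o(1)$, so it suffices to prove that $\D$ satisfies~\eqref{eq:saturated} w.h.p.

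Let $a=\lambda/L\in[0,1]$ and $w=(d-\lambda)/L=pn^*/L$.
Adding the two lower bounds on $d$ gives $d\ge(1+\eps)L/2$.
Hence $d-\log m\ge\eps d/(1+\eps)\ge\eps L/2$, that is,
\begin{equation}
\label{eq:above}
w+2a\ge1+\eps/2 .
\end{equation}
There are two cases: (i) $w\ge1+\eps/4$, or (ii) $w<1+\eps/4$.

In case (i), $p(v-u)\ge(1-3\beta)wL\ge(1+4\beta)L$.
Let $x=u+\lfloor2\beta L/p\rfloor$.
By Lemma~\ref{lem:growth}~(2), w.h.p.\ $u$ has at least $n^\beta$ descendants in $[u,x]$, and $v$ has at least $1/p$ ancestors in $(x,v]$.
There is then an edge from the first set to the second, except with probability at most $\exp(-n^\beta)$.
So $u\in\an(v)$ w.h.p., which implies~\eqref{eq:saturated}.

In case (ii), $w<2$ and $d\le3L$, and~\eqref{eq:above} gives $a\ge\eps/8$.
Let
\[
M_1=n^{-\beta}e^{\lambda-pu},\qquad M_2=n^{-\beta}\min\{e^{\lambda+pv},n\}.
\]
Both are at most $n^{1-\beta}\le1/p$.
Since $pu\le2\beta L$ and $pv\ge(w-4\beta)L$,
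\[
M_1M_2\ge n^{\min\{w+2a-8\beta,\;1+a-4\beta\}}\ge n^{1+\beta}.
\]
In particular $M_1,M_2\ge1$.
Let $B=[1,\lfloor1/p\rfloor]$ and $\alpha(i)=|\an(i)\setminus B|$.
For $1\le M\le1/p$, Lemma~\ref{lem:growth}~(2) gives $\PP(\alpha(i)<M)\le e^{4-pi}M$, a bound that is trivial for $i\in B$.

If $i\ne u$ and $i\sim u$, then there is a directed path between $i$ and $u$, or there are two edge-disjoint directed paths to them from a third node.
By~\eqref{eq:paths},
\[
\PP(i\sim u)\le pe^{p(i+u)}+\sum_{x\ge1}p^2e^{p(i+u-2x)}\le2pe^{p(i+u)} .
\]
The event $i\sim u$ is increasing in the edge set, and the event $\alpha(i)<M_1$ is decreasing.
By Harris's inequality they are negatively correlated.
So the expected number of observed $i\sim u$ with $\alpha(i)<M_1$ is at most $(2d+1)e^4\rho e^{pu}M_1=O(dn^{-\beta})$.
In the same way, the expected number of observed $j\in\de(v)$ with $\alpha(j)<M_2$ is at most $(d+1)e^4\rho e^{-pv}M_2=O(dn^{-\beta})$.
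Hence w.h.p.\ all $i$ and $j$ in~\eqref{eq:saturated} have $\alpha(i)\ge M_1$ and $\alpha(j)\ge M_2$.

Finally, condition on the edges with tail outside $B$, and fix any $i$ and $j$ with $\alpha(i)\ge M_1$ and $\alpha(j)\ge M_2$.
By Harris's inequality, each node of $B$ has a child in $\an(i)\setminus B$ and a child in $\an(j)\setminus B$ with probability at least $p^2M_1M_2/4$.
These events are independent over $B$, so $i\not\sim j$ with probability at most $\exp(-n^\beta)$.
A union bound over $i$ and $j$ proves~\eqref{eq:saturated}.
\end{proof}

An estimate may be matched to $\A$ in many ways, so invisible edges do not immediately force errors.
The next proof shows that there are too few matchings to make up for the missing information.

\begin{thrm}[Sharpness of the Threshold]
\label{thm:converse}
For every $\eps\in(0,1)$ there is $\gamma>0$ with the following property.
Suppose that
\[
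(1+\eps)\max\{\log(n/m),\log m\}\le d\le\sqrt m .
\]
Then every estimate $\widehat\A$ computed from $\U$ satisfies $\dist(\widehat\A,\A)\ge\gamma nd$ w.h.p.
This holds even if the estimator is randomized, has unlimited running time, and knows $n$, $m$, $d$ and the position of every observed node in the order of $V$.
\end{thrm}

\begin{proof}
Let $F\subseteq\Gamma$ be the set of pairs that are edges of $\D$.
Let $R$ consist of $O$, $\U$ and the randomness of the estimator, and let $h$ be the binary entropy function.
Expand $H(F\mid R)$ by the chain rule, and condition each term further on all other edges of $\D$.
When a pair is invisible, its edge is still present with conditional probability $p$.
Hence, by Lemma~\ref{lem:invisible},
\[
H(F\mid R)\ge h(p)\sum_{(u,v)\in\Gamma}\PP\bigl((u,v)\text{ is invisible}\bigr)=(1-o(1))H(F).
\]
Since $H(F)=|\Gamma|h(p)=O(ndL)$, the mutual information satisfies $\mathrm I(F;R)=o(ndL)$.

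We may assume that $\widehat\A$ has no isolated nodes and at most $n^2$ edges, since a graph with more edges is farther from $\A$ than the empty graph is.
Each partial injection from $V$ to the nodes of $\widehat\A$ defines a set $T\subseteq\Gamma$, consisting of the pairs that it maps to edges.
Let $\mathcal T$ be the collection of these sets.
It is determined by $R$, and $|\mathcal T|\le(2n^2+1)^n=e^{O(nL)}$.

Put $k=p|\Gamma|/4=\Theta(nd)$.
Let $\mathcal S$ be the event that $2k\le|F|\le8k$ and that $|F\mathbin\triangle T|\le k$ for some $T\in\mathcal T$.
Such a set $T$ has at most $9k$ elements, at least $k$ of which lie in $F$.
If $F$ and $R$ were independent, then $\mathcal S$ would therefore have probability at most
\[
q=e^{O(nL)}\,2^{9k}p^k=e^{-\Omega(ndL)},
\]
because $p\le n^{-1/2}$ and $d\to\infty$.
The data processing inequality for relative entropy, applied to the indicator of $\mathcal S$, gives Fano's bound
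\[
\PP(\mathcal S)\le\frac{\mathrm I(F;R)+\log2}{\log(1/q)}=o(1).
\]
Since $2k\le|F|\le8k$ w.h.p., it follows that w.h.p.\ $|F\mathbin\triangle T|>k$ for all $T\in\mathcal T$.
By Lemma~\ref{lem:target}, w.h.p.\ all but $o(nd)$ edges of $F$ belong to $\A$.
So $\dist(\widehat\A,\A)\ge k-o(nd)$, and we may take $\gamma=(\beta\eps)^2/20$.
\end{proof}

If $m\le\sqrt n$, then $\log m\le\log(n/m)$, so Theorem~\ref{thm:converse} applies to every $d$ allowed by~\eqref{eq:standing}.
The exponent $2$ in the example following Theorem~\ref{thm:recovery} is therefore the best possible in this model.

\section{Discussion}
\label{sec:discussion}

The clique cover of an unconditional dependence graph describes the source nodes of a DAG.
Theorem~\ref{thm:recovery} shows that, for a typical sparse DAG, the finer structure of the graph describes almost all ancestors of the observed nodes and the edges between them, even when nearly all of them are hidden.
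By Theorem~\ref{thm:converse}, this stops at average degree $\log m$, a threshold that depends only on the number of observed variables.
Informally, the first observed descendant of a node near the start of the order has about $e^d$ neighbors in $\U$, and it ceases to be a useful probe when that number reaches $m$.
Because only marginal independences are used, the result also applies when each observed variable is measured with independent noise of unknown form, provided that the noise destroys no marginal dependence.

The guarantees are average-case and asymptotic.
A worst-case guarantee is impossible, since subdividing edges by hidden nodes leaves $\U$ unchanged.
The exponents in the running time of Algorithm~\ref{alg:recover} and in Corollary~\ref{cor:gaussian} are very large, and we do not propose the algorithm for practical use.
A faster search for rigid sets that tolerates test errors would be valuable.
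It also remains to determine what fraction of the hidden network can be recovered above the threshold, and whether conditional independence tests on the observed variables can raise the threshold.

\end{document}
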